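# The Size of Ideal Formulations for Fuel-Constrained Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a thermal generator can ramp across its whole operating range in one period, its schedules over $T$ periods have an ideal linear formulation of size $O(T)$. We ask how large such a formulation must become once a single fuel limit is added. The answer depends on an arithmetic invariant of the generator: the rank $d\le 4$ of its output parameters over the rationals. For every fixed generator and a worst-case fuel limit, every exact linear extended formulation needs $T^{d+1-o(1)}$ inequalities. For generators with nonbinding ramp rates, we match this bound with a formulation of size $O(T^{d+1})$. A fixed generator with rational data has rank one, and the nearly quadratic lower bound then holds for every fuel limit bounded away from zero and from full capacity in proportion to $T$. If the rational data may vary with $T$, the worst-case exponent is exactly four for nonbinding ramp rates and at least five in general. The lower bounds use no complexity assumption.

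*Key words:* unit commitment; fuel constraint; convex hull; extension complexity

## 1. Introduction

Gas-fired generators often operate under a cap on the fuel available over the scheduling horizon. The cap adds one row to the unit commitment (UC) model, and every coefficient in that row is one. Since strong UC formulations are built from convex hulls of single-generator sets, it matters how much this row complicates the hull.

Without fuel limits, small formulations are known. Rajan & Takriti (2005) describe the minimum-up/-down time polytope with $O(T)$ inequalities. Gentile et al. (2017) retain this size after adding generation limits and start-up/shut-down capabilities. With ramping, extended formulations of size $O(T^3)$ exist for arbitrary data (Guan et al. 2018, Knueven et al. 2018, Bacci et al. 2024). Tian et al. (2026) and Elgersma et al. (2026) give further hull results, and the latter discuss the trade-off between tightness and size.

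Pan et al. (2022) initiated the polyhedral study of the fuel-constrained self-scheduling UC (FSUC) problem. They describe the convex hull of its semi-continuous knapsack relaxation and derive look forward and look backward inequalities for the full feasible set $\mathcal D$. They also prove NP-hardness. That reduction uses nonlinear costs whose breakpoints depend on the period, so it says nothing about the size of a linear description of $\mathrm{conv}(\mathcal D)$.

Unconditional lower bounds on formulation size go back to Yannakakis (1991). Superpolynomial bounds are known for the traveling salesman polytope (Fiorini et al. 2015) and for knapsack polytopes (Pokutta & Van Vyve 2013, Avis & Tiwary 2015; see arXiv:2612.35578 for a linear exponent). The knapsack constructions use many different, exponentially large item weights. A generator has only four output parameters, and our aim is to determine a polynomial exponent. We know of no earlier superlinear lower bound for $\mathrm{conv}(\mathcal D)$.

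This paper makes three contributions.

1. For every fixed generator of rank $d$, we show that some fuel limit forces size $T^{d+1-o(1)}$.
2. For generators whose ramp rate does not bind between online periods, we give a formulation of size $O(T^{d+1})$ for every fuel limit. This determines the worst-case exponent for each such generator.
3. For rational data, we prove a lower bound of $T^{2-o(1)}$ for each fixed generator over a wide range of fuel limits. When the data vary with $T$, we obtain the exact exponent four for nonbinding ramp rates and a lower bound of five for binding ones.

Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2. The Model

We use the notation of Pan et al. (2022). A *generator* consists of:

- minimum-up and minimum-down times $L$ and $\ell$;
- output bounds $0<\underline C<\overline C$;
- a ramp rate $V>0$;
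- a start-up/shut-down limit $\overline V$, where $V\le\overline V$ and $\underline C<\overline V<\underline C+V$.

We allow real data and return to rational data in Section 3.3. Let $[a,b]_{\mathbb Z}=[a,b]\cap\mathbb Z$, $\bar L=\max\{L,\ell\}$, and $\hat C=\min\{\overline V,\overline C\}$. Logarithms are to base two.

For $T>\bar L$ and a fuel limit $Q$, let $\mathcal D$ be the set of $(x,y,u)\in\mathbb R^T\times\{0,1\}^T\times\{0,1\}^{T-1}$ satisfying

$$\sum_{i=t-L+1}^{t}u_i\le y_t,\quad \forall t\in[L+1,T]_{\mathbb Z},\tag{1a}$$

$$\sum_{i=t-\ell+1}^{t}u_i\le 1-y_{t-\ell},\quad \forall t\in[\ell+1,T]_{\mathbb Z},\tag{1b}$$

$$y_t-y_{t-1}\le u_t,\quad \forall t\in[2,T]_{\mathbb Z},\tag{1c}$$

$$\underline Cy_t\le x_t\le\overline Cy_t,\quad \forall t\in[1,T]_{\mathbb Z},\tag{1d}$$

$$x_t-x_{t-1}\le Vy_{t-1}+\overline V(1-y_{t-1}),\quad \forall t\in[2,T]_{\mathbb Z},\tag{1e}$$

$$x_{t-1}-x_t\le Vy_t+\overline V(1-y_t),\quad \forall t\in[2,T]_{\mathbb Z},\tag{1f}$$

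$$\sum_{t=1}^T x_t\le Q.\tag{1g}$$

Here $x_t$, $y_t$, and $u_t$ are the output, online status, and start-up indicator. As usual, (1a)–(1c) say that $u_t=y_t(1-y_{t-1})$ and that every maximal online (resp. offline) run touching neither end of the horizon has length at least $L$ (resp. $\ell$). Constraints (1e)–(1f) bound the change between consecutive online periods by $V$, and the output next to an offline period by $\overline V$.

**Definition 1.** An *extended formulation* of a polytope $P$ is a system of linear equations and inequalities whose solution set is mapped onto $P$ by an affine map. Its *size* is the number of inequalities. The least possible size is the *extension complexity* $\mathrm{xc}(P)$.

Every ideal linear formulation of $\mathcal D$, with or without auxiliary variables, thus has size at least $\mathrm{xc}(\mathrm{conv}(\mathcal D))$. Passing to a face or an affine image does not increase extension complexity.

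**Definition 2.** A generator is *fast-ramping* if $\overline C-\underline C\le V$, and *slow-ramping* otherwise. Let $H$ be the $\mathbb Q$-linear span of $\{\underline C,\overline C,\hat C\}$ in the first case and of $\{\underline C,\overline C,\hat C,V\}$ in the second. The *rank* of the generator is $d=\dim_{\mathbb Q}H$.

**Remark 1.** For a fast-ramping generator, two natural relaxations of $\mathcal D$ have formulations of size $O(T)$. For (1a)–(1f), this follows from Gentile et al. (2017). For the semi-continuous knapsack set, Lemma 1 of Pan et al. (2022) shows that each extreme point either lies in a scaled cardinality polytope or permutes a single vector with at most four distinct entries. These permutations span an image of a $4\times T$ transportation polytope, and the disjunctive formulation of Balas (1998) joins the two pieces. The growth established below therefore comes from combining the two relaxations.

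## 3. The Size of Ideal Formulations

### 3.1. Lower Bounds

We begin with a family of polytopes for which listing the vertices is essentially the best formulation. For a finite set $\mathcal V\subseteq\mathbb Z^k$, define

$$\Pi(\mathcal V)=\mathrm{conv}\{(\mathbf 1_{v_1},\dots,\mathbf 1_{v_k}):v\in\mathcal V\},$$

where $\mathbf 1_j$ is the unit vector indexed by the integer $j$.

**Lemma 1.** *Let $k=2d+1$, and let $M$ be an integer $d\times k$ matrix all of whose $d\times d$ minors are nonzero. There is a constant $c=c(M)$ such that, for every finite $\mathcal V\subseteq\mathbb Z^k$ with $|\mathcal V|\ge2$ on which $Mv$ is constant,*

$$\mathrm{xc}(\Pi(\mathcal V))\ge|\mathcal V|\,2^{-c\sqrt{\log|\mathcal V|}}.$$

The proof uses the rectangle covering bound (Yannakakis 1991, Fiorini et al. 2013). For each vertex, we construct a random face that avoids it but almost always meets any prescribed, sufficiently large, "regular" set containing it.

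Several ingredients are borrowed. Regular sets are a linear variant of the sunflowers of Erdős & Rado (1960), which Razborov (1985) used for monotone lower bounds. Random multiplication on the circle comes from Erdős (1965). Tolerating errors in a minority of coordinates follows the idea of Kříž (1987). The kernel of $M$ modulo a suitable prime is an intersecting code in the sense of Cohen & Lempel (1985).

The next lemma finds these polytopes inside the FSUC polytope.

**Lemma 2.** *Fix a generator of rank $d$, and let $k=2d+1$. There are positive numbers $\omega_1,\dots,\omega_k\in H$, any $d$ of which are linearly independent over $\mathbb Q$, and positive constants $K$ and $\phi$ with the following property. Let $n\ge1$, $T\ge Kn$, and $Q\ge(n+1)\phi+\sum_b\omega_b$. If $\mathcal V$ is the set of optimal solutions of*

$$\max\{\omega\cdot v:\ v\in[1,n]_{\mathbb Z}^k,\ (n+1)\phi+\omega\cdot v\le Q\},\tag{2}$$

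*then $\Pi(\mathcal V)$ is an affine image of a face of $\mathrm{conv}(\mathcal D)$.*

On this face, the horizon contains $k$ blocks. In block $b$, the generator repeats one operating pattern $v_b$ times and then switches to a complementary pattern. The single fuel equation imposes $d$ independent equations on the $2d+1$ switching times, leaving $d+1$ degrees of freedom.

**Proposition 1.** *Fix a generator of rank $d$. There is a constant $c$ such that, for every sufficiently large $T$, some fuel limit $Q$ with $(L+1)\underline C<Q<T\overline C$ gives*

$$\mathrm{xc}(\mathrm{conv}(\mathcal D))\ge T^{d+1}\,2^{-c\sqrt{\log T}}.$$

**Example 1.** Let $L=\ell=1$, $\underline C=2$, $V=3$, $\overline V=3+\eta$, and $\overline C=4+\eta^2$, where $\eta\in(0,1/2]$ is transcendental. This generator is fast-ramping and has rank three. The construction in Lemma 2 allows

$$\omega_\gamma=(3+2\gamma+4\gamma^2)+\eta+\gamma^2\eta^2,\qquad\gamma=1,\dots,7.$$

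Fixing the total fuel then fixes $\sum_\gamma v_\gamma$, $\sum_\gamma\gamma v_\gamma$, and $\sum_\gamma\gamma^2v_\gamma$. Some total is attained by $\Omega(T^4)$ schedules, and Lemma 1 shows that a formulation needs nearly that many inequalities.

### 3.2. A Matching Formulation for Fast-Ramping Generators

Let

$$\mathcal F=\{a_1\underline C+a_2\overline C+a_3\hat C:\ a_1,a_2,a_3\in[0,T]_{\mathbb Z}\}.$$

**Proposition 2.** *For every fast-ramping generator and every $Q>0$, $\mathrm{conv}(\mathcal D)$ has an extended formulation of size $O(T|\mathcal F|)$, where the constant depends only on $L$ and $\ell$. The size is $O(T^{d+1})$ for a fixed generator of rank $d$. It is $O(T^4)$ uniformly over all fast-ramping generators with given $L$ and $\ell$.*

The formulation is the flow model of a dynamic program, as in Martin et al. (1990). Together, Propositions 1 and 2 give, for every fixed fast-ramping generator,

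$$\max_Q\ \mathrm{xc}(\mathrm{conv}(\mathcal D))=T^{d+1+o(1)}.$$

### 3.3. Rational Data

A generator with rational data has rank one. In this case, the fuel limit need not be specially chosen.

**Proposition 3.** *Fix a generator with rational data and a number $\varepsilon\in(0,1)$. There is a constant $c$ such that, for all sufficiently large $T$ and all $Q\in[\varepsilon T,(1-\varepsilon)T\overline C]$,*

$$\mathrm{xc}(\mathrm{conv}(\mathcal D))\ge T^2\,2^{-c\sqrt{\log T}}.$$

The higher exponents do not require irrational numbers.

**Proposition 4.** *Fix $L$ and $\ell$. There is a constant $c$ such that, for every sufficiently large $T$, the following hold with generator data and fuel limits that are integers of size $O(T^7)$.*

*(i) Some fast-ramping generator and fuel limit give $\mathrm{xc}(\mathrm{conv}(\mathcal D))\ge T^4\,2^{-c\sqrt{\log T}}$.*

*(ii) Some slow-ramping generator and fuel limit give $\mathrm{xc}(\mathrm{conv}(\mathcal D))\ge T^5\,2^{-c\sqrt{\log T}}$.*

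By Proposition 2, the exponent in part (i) is optimal, and so is the exponent in Proposition 3 when the generator is fast-ramping. For fast-ramping generators, one fuel row therefore raises the worst-case formulation size from $O(T)$ to $T^{4+o(1)}$.

**Remark 2.** We prove no matching upper bound for slow-ramping generators with continuous output. This class includes the four test generators of Pan et al. (2022), to which Proposition 3 applies.

If the data are integers and the outputs must also be integers, the exponent two is exact for every fixed generator. A flow model that records the commitment state, current output, and fuel used has size $O(T^2)$. The proof of Proposition 3 is unchanged, because it uses only integer schedules.

## 4. Conclusions

A fuel limit increases the size of every ideal linear formulation of single-generator UC, and our bounds on this increase are governed by the rank of the generator. For fast-ramping generators, tracking cumulative fuel in a dynamic program is optimal in the worst case up to a factor $T^{o(1)}$. The bounds are asymptotic, have large constants, and concern exact linear formulations. They do not predict solution times for a 24-period instance.

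Two questions remain. First, the exact exponent for slow-ramping generators is open. There, an entire interval of outputs can shift by a fractional amount to exhaust the fuel, a feature our lower bounds do not use. Second, it would be useful to know how small a formulation can be if it may have a prescribed relative gap.

## Appendix A: Mathematical Proofs

### A.1. Proof of Lemma 1

Implied constants depend only on $M$. Let $\|t\|$ denote the distance from $t$ to the nearest integer, and let $\chi(t)=\exp(2\pi\mathrm it)$.

Choose a prime $p$ that divides no $d\times d$ minor of $M$, and let

$$\mathcal W=\{w\in\mathbb F_p^k\setminus\{0\}:Mw=0\}.$$

Any $d$ columns of $M$ are independent modulo $p$, so each $w\in\mathcal W$ has at least $d+1$ nonzero entries. Because $k=2d+1$,

$$\mathrm{supp}(w)\cap\mathrm{supp}(w')\ne\emptyset,\quad\forall w,w'\in\mathcal W.\tag{EC.1}$$

Set $\delta=1/(3p\sum_{a,b}|M_{ab}|)$. Choose an integer $s\ge1$ large enough that

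$$\cos^{2s}(\pi\delta)\le\kappa:=\tfrac14(2s+1)^{-k}.$$

This is possible because the left side decays exponentially in $s$. Define

$$\mathcal A=[-s,s]_{\mathbb Z}^k,\qquad r=\big\lceil\sqrt{\log|\mathcal V|}\,\big\rceil,\qquad R=r|\mathcal W|,\qquad m=\big\lceil\kappa^{-R-2}\,2^{k(|\mathcal W|+r)}\big\rceil.$$

Note that $m=2^{O(r)}$.

**Step 1: A random face avoiding a given vertex.** Let $\theta_{w,j}$, for $w\in\mathcal W$ and $j\in[1,r]_{\mathbb Z}$, be independent and uniform on $[0,1)$. Say that an integer $z$ *reads* $a\in\mathbb F_p$ *at* $w$ if

$$\|\theta_{w,j}z-a/p\|\le\delta$$

fails for fewer than $r/k$ indices $j$. Since $\delta<1/(2p)$ and $k\ge3$, an integer reads at most one value at $w$.

Suppose that $z\in\mathbb Z^k$ satisfies $Mz=0$ and that each $z_b$ reads $a_b$ at $w$. Some index $j$ then works for all $k$ coordinates. Each entry of $Ma/p$ is therefore within $1/(3p)$ of an integer, which implies that

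$$Ma=0\ \text{ in }\mathbb F_p^d.\tag{EC.2}$$

For each coordinate $b$, classify the integers as follows. An integer is:

- *neutral* if it reads $0$ at every element of $\mathcal W$;
- *of type $w$* if $w_b\ne0$, it reads $w_b$ at $w$, and it reads $0$ at every other element of $\mathcal W$;
- *bad* otherwise.

Let $\varphi_b$ take the values $0$, $-1/|\mathrm{supp}(w)|$, and $k$ in these three cases. For $v^\circ\in\mathcal V$, define

$$\sigma_{v^\circ}(v)=1+\sum_{b=1}^k\varphi_b(v_b-v_b^\circ).$$

This function extends to an affine function on $\Pi(\mathcal V)$, and $\sigma_{v^\circ}(v^\circ)=1$.

We show that $\sigma_{v^\circ}\ge0$ on $\mathcal V$. Let $z=v-v^\circ$, so that $Mz=0$. If some coordinate of $z$ is bad, then $\sigma_{v^\circ}(v)\ge1+k-(k-1)>0$.

Otherwise, fix $w\in\mathcal W$, and let $a$ be the vector of readings at $w$. Then $a_b\in\{0,w_b\}$ for all $b$. By (EC.2), $a$ and $w-a$ lie in the kernel of $M$ modulo $p$, and their supports are disjoint. Hence $a\in\{0,w\}$ by (EC.1).

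The case $a=w$ occurs for at most one $w$, since otherwise (EC.1) would give a coordinate with two types. Thus, either all coordinates are neutral and $\sigma_{v^\circ}(v)=1$, or the following holds for exactly one $w$:

$$\text{each }z_b\text{ reads }w_b\text{ at }w\text{ and reads }0\text{ at every }w'\ne w.\tag{EC.3}$$

Whenever (EC.3) holds, $\sigma_{v^\circ}(v)=0$.

**Step 2: Regular subsets.** Call $S\subseteq\mathbb Z^k$ *regular* if, for every $\alpha\in\mathcal A$, the map $v\mapsto\alpha\cdot v$ is either constant or injective on $S$. We claim that a finite set $Y$ of affine dimension at most $j$ with $|Y|>(m|\mathcal A|)^j$ contains a regular subset of size $m$.

The claim is vacuous for $j=0$. For $j\ge1$, take a maximal $S\subseteq Y$ on which every $\alpha\in\mathcal A$ that is nonconstant on $Y$ is injective. Such forms exist because $\mathcal A$ contains the coordinate forms. If $|S|\ge m$, any $m$ points of $S$ suffice.

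Otherwise, maximality implies that each point of $Y$ agrees with some point of $S$ on one of these nonconstant forms. Hence $Y$ is covered by fewer than $m|\mathcal A|$ subsets of affine dimension at most $j-1$. One of them has more than $(m|\mathcal A|)^{j-1}$ points, and induction applies.

Repeated use of the claim partitions any $Y\subseteq\mathcal V$ into regular sets of size $m$ and a remainder of at most $(m|\mathcal A|)^k$ points.

**Step 3: The random face meets regular sets.** Let $S\subseteq\mathcal V$ be regular, with $|S|=m$ and $v^\circ\in S$. We prove that

$$\Pr[\sigma_{v^\circ}(v)>0\ \ \forall v\in S]\le1/|\mathcal V|.\tag{EC.4}$$

Let $Z=S-v^\circ$. Divide a nonzero element of $Z$ by the greatest common divisor of its entries, and reduce the result modulo $p$. This gives a vector $w\in\mathcal W$. Every $\alpha\in\mathcal A$ that is constant on $S$ vanishes on $Z$, and hence satisfies $\alpha\cdot w=0$ in $\mathbb F_p$.

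Consider a nonempty $Z'\subseteq Z$, a target $a\in\{0,w\}$, and a uniform $\theta\in[0,1)$. Call $z\in Z'$ *good* if $\|\theta z_b-a_b/p\|\le\delta$ for all $b$. We first show that

$$\Pr[\text{fewer than }\kappa|Z'|\text{ points are good}]\le\frac1{4\kappa^2|Z'|}.\tag{EC.5}$$

By the binomial theorem,

$$\prod_{b=1}^k\cos^{2s}(\pi t_b)=\sum_{\alpha\in\mathcal A}\lambda_\alpha\chi(\alpha\cdot t),$$

where $\lambda_\alpha>0$, $\sum_\alpha\lambda_\alpha=1$, and $\lambda_0\ge(2s+1)^{-k}=4\kappa$. Therefore,

$$X:=\sum_{z\in Z'}\prod_{b=1}^k\cos^{2s}\big(\pi(\theta z_b-a_b/p)\big)=\sum_{\alpha\in\mathcal A}\lambda_\alpha\,\chi(-\alpha\cdot a/p)\sum_{z\in Z'}\chi(\theta\,\alpha\cdot z).$$

If $\alpha$ is constant on $S$, its term equals $\lambda_\alpha|Z'|$. These terms, which include $\alpha=0$, sum to at least $4\kappa|Z'|$.

Every other $\alpha$ is injective on $Z'$, so its inner sum has $L^2$ norm $\sqrt{|Z'|}$ by orthogonality. The remaining terms thus have total $L^2$ norm at most $\sqrt{|Z'|}$. Markov's inequality gives $X\ge2\kappa|Z'|$, except with probability at most $1/(4\kappa^2|Z'|)$. A good point contributes at most $1$ to $X$, and any other point contributes at most $\kappa$. This proves (EC.5).

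Now reveal the $R$ variables $\theta_{w',j}$ one at a time, starting with $Z'=Z$. Use the target $a=w$ when $w'=w$, and $a=0$ otherwise. If at least $\kappa|Z'|$ points are good, replace $Z'$ by the set of good points. If not, keep $Z'$ and call the step a failure.

At all times $|Z'|\ge\kappa^Rm$. By (EC.5), each step fails with conditional probability at most

$$\beta:=2^{-k(|\mathcal W|+r)}.$$

The probability of at least $r/k$ failures is consequently at most

$$2^R\beta^{r/k}=2^{-r^2}\le1/|\mathcal V|.$$

If there are fewer than $r/k$ failures, every point of the final, nonempty set $Z'$ satisfies (EC.3). This proves (EC.4).

**Step 4: Counting inequalities.** Take an extended formulation of $\Pi(\mathcal V)$ with $N$ inequalities, and fix a preimage of the vertex corresponding to each $v\in\mathcal V$. For $i\in[1,N]_{\mathbb Z}$, let $Y_i$ be the set of $v$ whose chosen preimage satisfies inequality $i$ strictly. Let $Y_0=\mathcal V$.

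For every $v^\circ$ and every outcome of the random variables, there is an $i\in[0,N]_{\mathbb Z}$ such that

$$v^\circ\in Y_i\quad\text{and}\quad\sigma_{v^\circ}>0\text{ on }Y_i.\tag{EC.6}$$

Indeed, if $\sigma_{v^\circ}$ has no zero in $\mathcal V$, take $i=0$. Otherwise, the preimage of the face $\{\sigma_{v^\circ}=0\}$ is a nonempty face of the formulation, so it is obtained by making some inequalities tight. The chosen preimage of $v^\circ$ lies outside this face and is slack in one of those inequalities. That inequality satisfies (EC.6).

Fix $i$ and partition $Y_i$ as in Step 2. If $v^\circ$ lies in a regular part, then (EC.6) has probability at most $1/|\mathcal V|$ by (EC.4). Summing the probabilities of (EC.6) over all $v^\circ$ and all $i$ gives

$$|\mathcal V|\le(N+1)\big((m|\mathcal A|)^k+1\big).$$

Since $N\ge1$ and $m=2^{O(\sqrt{\log|\mathcal V|})}$, the lemma follows. $\square$

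### A.2. Proof of Lemma 2

**Output profiles.** Let $h=\lceil(\overline C-\underline C)/V\rceil-1$. Then $\underline C+hV<\overline C\le\underline C+(h+1)V$, and $h=0$ exactly when the generator is fast-ramping. For an integer $\gamma\ge\bar L$, let $P_\gamma$ be the output sequence

$$\hat C,\ \underbrace{\underline C,\dots,\underline C}_{\gamma},\ \underbrace{\underline C+V,\dots,\underline C+hV}_{h},\ \underbrace{\overline C,\dots,\overline C}_{\gamma^2},\ \underbrace{\underline C+hV,\dots,\underline C+V}_{h},\ \underline C,$$

followed, if $h\ge1$, by $\gamma^3$ copies of the pair $(\underline C+V,\underline C)$. All entries lie in $[\underline C,\overline C]$, consecutive entries differ by at most $V$, and the first and last entries are at most $\overline V$.

Let $\omega(\gamma)$ be the total output of $P_\gamma$ minus $\bar L\underline C$. Then $\omega(\gamma)>0$ and

$$\omega(\gamma)=\big[\hat C+(2h+1-\bar L)\underline C+h(h+1)V\big]+\gamma\underline C+\gamma^2\overline C+\gamma^3g_3,\tag{EC.7}$$

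where $g_3=2\underline C+V$ if $h\ge1$, and $g_3=0$ otherwise.

The coefficients of this polynomial span $H$ over $\mathbb Q$. Hence a nonzero $\mathbb Q$-linear functional on $H$ vanishes at $\omega(\gamma)$ for at most three integers $\gamma$. We can therefore choose $\gamma_1,\dots,\gamma_k\ge\bar L$ successively so that each $\omega_b:=\omega(\gamma_b)$ avoids the spans of all sets of at most $d-1$ earlier choices. Any $d$ of the $\omega_b$ are then independent. Set

$$K=\sum_{b=1}^k\big(\mathrm{length}(P_{\gamma_b})+2\bar L\big),\qquad\phi=k\bar L\underline C.$$

**Restricting the commitments.** Place $k$ blocks in the horizon, each preceded by $\bar L$ gap periods. Block $b$ consists of consecutive slots $A_1,B_1,\dots,A_n,B_n$. Each $A_j$ has the length of $P_{\gamma_b}$, and each $B_j$ has length $\bar L$. The blocks and gaps fit because $T\ge Kn$.

Require the generator to be offline outside the blocks. Within each block, require that:

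1. the status is constant on each slot, and $A_1$ and $B_n$ are online;
2. $A_j$ and $B_j$ are not both offline;
3. exactly one of $B_j$ and $A_{j+1}$ is online, for $j<n$.

Each requirement fixes some $y_t$ or forbids some values of $(y_{t-1},y_t)$. On $\mathcal D$, the indicators of the values $(0,1)$, $(1,0)$, $(1,1)$, and $(0,0)$ are, respectively,

$$u_t,\qquad y_{t-1}-y_t+u_t,\qquad y_t-u_t,\qquad 1-y_{t-1}-u_t.$$

These functions are affine and nonnegative on $\mathcal D$. The requirements therefore define a face of $\mathrm{conv}(\mathcal D)$.

By requirements 2 and 3, if $A_{j+1}$ is online, then so is $A_j$. Thus block $b$ is described by one integer $v_b\in[1,n]_{\mathbb Z}$: slot $A_j$ is online exactly when $j\le v_b$, and slot $B_j$ is online exactly when $j\ge v_b$. Every choice of $v$ satisfies the minimum-up and minimum-down times. Moreover, every online $A$-slot is preceded by an offline period.

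**Restricting the outputs.** Assign the profile $P_{\gamma_b}$ to each $A$-slot of block $b$, and the constant profile $\underline C$ to each $B$-slot. Associate one inequality with each period $t$ in a slot:

- $x_t\le\hat Cy_t$ for the first period of an $A$-slot;
- $x_t\ge\underline Cy_t$ for a period with assigned output $\underline C$;
- $x_t\le\overline Cy_t$ for one of the $\gamma_b^2$ periods with assigned output $\overline C$;
- $x_t-x_{t'}\le Vy_t$ for any remaining period, whose assigned output is $\underline C+jV$ for some $j\ge1$. Here $t'$ is an adjacent period in the same slot with assigned output $\underline C+(j-1)V$.

All these inequalities are valid on the face above. They all hold with equality exactly when every online slot follows its assigned profile. Making them tight therefore defines a smaller face.

The resulting schedules satisfy (1a)–(1f). In particular, the only adjacent online slots are $A_{v_b}$ and $B_{v_b}$, and they meet at output $\underline C$. Block $b$ consumes $v_b\omega_b+(n+1)\bar L\underline C$ units of fuel.

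Consequently, the points of $\mathcal D$ on this face correspond exactly to the feasible solutions of (2). Maximizing total output selects a further face, whose vertices correspond to $\mathcal V$. Finally, the indicator of $v_b=j$ is the status of $A_j$ minus the status of $A_{j+1}$, with the latter taken as zero for $j=n$. These affine functions map the face onto $\Pi(\mathcal V)$. $\square$

### A.3. Proof of Proposition 1

Take $\omega$, $K$, and $\phi$ from Lemma 2, and let $n=\lfloor T/K\rfloor$. Choose a basis of $H$ in which all $\omega_b$ have integer coordinates, and let these coordinate vectors be the columns of $M$. All $d\times d$ minors of $M$ are nonzero. Also, $\omega\cdot v=\omega\cdot v'$ if and only if $Mv=Mv'$.

The box $[1,n]_{\mathbb Z}^{2d+1}$ has $n^{2d+1}$ points, on which $Mv$ takes $O(n^d)$ values. Some value is therefore attained on a set $\mathcal V$ of size $\Omega(n^{d+1})$. Set $Q=(n+1)\phi+\omega\cdot v$ for $v\in\mathcal V$. Then $\mathcal V$ is the optimal set of (2), and Lemmas 1 and 2 give

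$$\mathrm{xc}(\mathrm{conv}(\mathcal D))\ge\mathrm{xc}(\Pi(\mathcal V))\ge T^{d+1}2^{-O(\sqrt{\log T})}.$$

For large $T$, we have $Q>(L+1)\underline C$. We also have $Q<T\overline C$, because $Q$ is the total output of a schedule with offline periods. $\square$

### A.4. Proof of Proposition 2

Fix a feasible commitment $y$. For an online period $t$, let $c_t=\hat C$ if $t$ is adjacent to an offline period of the horizon, and let $c_t=\overline C$ otherwise. Since $\overline C-\underline C\le V$, constraints (1d)–(1f) reduce to $\underline C\le x_t\le c_t$ in online periods and $x_t=0$ in offline periods.

The feasible outputs thus form a box cut by (1g). At a vertex of $\mathrm{conv}(\mathcal D)$, either every online output lies in $\{\underline C,c_t\}$, or exactly one does not and (1g) is tight.

Start with a layered acyclic network whose source–sink paths are the feasible commitments. Its nodes store the last $\bar L+1$ statuses and the next status, where these exist. Each layer has a number of arcs bounded in terms of $\bar L$. An arc in layer $t$ determines $y_t$, $u_t$, and $c_t$.

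Replace each node $i$ by nodes $(i,F,1)$ and $(i,G,2)$ for $F,G\in\mathcal F$. In phase 1, $F$ is the fuel already used. In phase 2, $G$ is the fuel still to be used. For an original arc $(i,j)$ in layer $t$, let $\xi$ range over $\{0\}$ if $y_t=0$, and over $\{\underline C,c_t\}$ if $y_t=1$. Whenever the endpoints exist, add the arcs

$$(i,F,1)\to(j,F+\xi,1),\qquad(i,G+\xi,2)\to(j,G,2),$$

each contributing $\xi$ to $x_t$.

If $y_t=1$, we also connect $(i,F,1)$ to $(j,G,2)$ exactly when

$$\underline C\le Q-F-G\le c_t.\tag{EC.8}$$

To do so with only $O(|\mathcal F|)$ arcs, we use the window-splitting device of van Herk (1992). Let $\Delta=c_t-\underline C>0$, and write

$$F=a\Delta+f,\qquad Q-\underline C-G=a'\Delta+f',$$

where $a,a'\in\mathbb Z$ and $f,f'\in[0,\Delta)$. Condition (EC.8) holds exactly when either $a'=a$ and $f'\ge f$, or $a'=a+1$ and $f'\le f$.

For each $a$, create two directed chains:

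- The first lists, in increasing order, the remainders of the $F$ with quotient $a$ and of the $G$ with $a'=a$.
- The second lists, in decreasing order, the remainders of the $F$ with quotient $a$ and of the $G$ with $a'=a+1$.

Join each $(i,F,1)$ to its remainder in its two chains by arcs contributing $Q-F$ to $x_t$. Join the remainder of each $G$ in its two chains to $(j,G,2)$ by arcs contributing $-G$. This realizes exactly the connections (EC.8), with $x_t=Q-F-G$, using $O(|\mathcal F|)$ arcs. Every new arc leaving a copy of $i$ also contributes the values $y_t$ and $u_t$ of the original arc.

Paths start in phase 1 with $F=0$. They end either in phase 1 with $F\le Q$ or in phase 2 with $G=0$. Every such path gives a point of $\mathcal D$, and every vertex of $\mathrm{conv}(\mathcal D)$ arises from a path. The unit flow polytope of this acyclic network therefore maps onto $\mathrm{conv}(\mathcal D)$. Its only inequalities are the $O(T|\mathcal F|)$ nonnegativity constraints on the arcs.

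We always have $|\mathcal F|\le(T+1)^3$. For a fixed generator, choose a basis of $H$ in which $\underline C$, $\overline C$, and $\hat C$ have integer coordinates. Every element of $\mathcal F$ then has integer coordinates of size $O(T)$, so $|\mathcal F|=O(T^d)$. $\square$

### A.5. Proof of Proposition 3

Here $d=1$ and $k=3$. Write $\omega=gM$, where $g>0$ and $M$ is a row of three positive integers with greatest common divisor one. Let $n$ be the largest even integer satisfying

$$Kn\le\varepsilon T/2,\qquad(n+1)\phi+n\sum_b\omega_b\le\varepsilon T/2.$$

Then $n=\Theta(T)$. Let $\bar v=(n/2,n/2,n/2)$.

Use the construction in A.2. After the three blocks, add $\bar L$ offline periods and one slot that is forced online, with profile

$$\underbrace{\underline C,\dots,\underline C}_{\bar L},\ \underline C+V,\dots,\underline C+hV,\ \underbrace{\overline C,\dots,\overline C}_{\tau},\ \underline C+hV,\dots,\underline C+V,\ \underline C.$$

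The inequalities in A.2 fix this profile on a face. Its fuel consumption is $\tau\overline C+O(1)$.

Choose $\tau$ to be the largest integer for which the schedule with $v=\bar v$ satisfies (1g). The assumed range of $Q$ gives $1\le\tau\le(1-\varepsilon)T$ for large $T$. The construction occupies at most $(1-\varepsilon/2)T+O(1)$ periods, so it fits in the horizon.

On this face, (1g) is equivalent to $M(v-\bar v)\le j$ for an integer $j$ with $0\le j<\overline C/g$. By Bézout's identity, equality holds at an integer point $v^*=\bar v+O(1)$. The schedules of maximum total output therefore correspond to

$$\mathcal V=[1,n]_{\mathbb Z}^3\cap\big(v^*+\{z\in\mathbb Z^3:Mz=0\}\big).$$

The kernel is a fixed lattice of rank two, and $v^*$ is within $O(1)$ of the center of the box. Hence $|\mathcal V|=\Omega(n^2)$. As in A.2, $\Pi(\mathcal V)$ is an affine image of a face of $\mathrm{conv}(\mathcal D)$, and Lemma 1 completes the proof. $\square$

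### A.6. Proof of Proposition 4

For $\eta\in(0,1/2]$, consider the following generators.

| Part | $\underline C$ | $V$ | $\overline V$ | $\overline C$ | $h$ |
|---|---|---|---|---|---|
| (i) | $2$ | $3$ | $3+\eta$ | $4+\eta^2$ | $0$ |
| (ii) | $2$ | $3+\eta^3$ | $4+\eta$ | $6+\eta^2$ | $1$ |

Both satisfy the assumptions of Section 2, with $\hat C=\overline V$. The first is fast-ramping, and the second is slow-ramping. For transcendental $\eta$, their ranks are $d=3$ and $d=4$, respectively, and $1,\eta,\dots,\eta^{d-1}$ is a basis of $H$.

By (EC.7), each $\omega(\gamma)$ is a polynomial in $\eta$ of degree less than $d$, with integer coefficients independent of $\eta$. Choose $\gamma_1,\dots,\gamma_{2d+1}$ as in A.2 for one transcendental value of $\eta$. Let $M$ be the matrix of coefficients of the polynomials $\omega_b$. This is a fixed integer matrix with nonzero $d\times d$ minors. The face construction in A.2 is valid with these $\gamma_b$, and with the same $K$ and $\phi$, for every $\eta\in(0,1/2]$.

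Now set $\eta=T^{-2}$ and $n=\lfloor T/K\rfloor$. Suppose that $v,v'\in[1,n]_{\mathbb Z}^{2d+1}$ satisfy $\omega\cdot v=\omega\cdot v'$. Then $M(v-v')$ is the coefficient vector of an integer polynomial that vanishes at $T^{-2}$ and has coefficients of size $O(T)$. If this polynomial were nonzero, its leading coefficient would be divisible by $T^2$, which is impossible for large $T$. Hence $Mv=Mv'$.

The counting argument in A.3 now gives a fuel limit for which

$$\mathrm{xc}(\mathrm{conv}(\mathcal D))\ge T^{d+1}2^{-O(\sqrt{\log T})}.$$

Finally, multiply $\underline C$, $\overline C$, $V$, $\overline V$, and $Q$ by $T^6$. This only rescales $x$, and it makes all the data integers of size $O(T^7)$. $\square$
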